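\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NBR}{N_{\mathrm{BR}}}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gw}{gw}

\title{Boosting for Responsible AI Games:\\
Optimal Rate Exponents for Every Uncertainty Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Responsible AI (RAI) game asks for a randomized ensemble with small worst-case loss over a set $W$ of weightings of $n$ samples. The known general algorithms train $O(\eps^{-2}\log n)$ base models to reach accuracy $\eps$. We determine which rates are possible for each $W$, for losses in $[0,1]$ and a base learner that only promises to meet a fixed loss level. For every $p>0$, up to factors polylogarithmic in $n/\eps$, the rate $\eps^{-p}$ is attainable if and only if the sequential fat-shattering dimension of $W$ grows at most at that rate. We then ask whether small ensembles can be found whenever they exist, and show that the answer changes at $p=1$. If ensembles of size $\eps^{-p}$ exist at all accuracies and $p\le1$, about that many calls find one. For every $p\in(1,2)$ there are sets that admit ensembles of about this size, yet require nearly $\eps^{-2}$ exact best responses to weights in $W$. For Group DRO with $k$ overlapping groups of mass at least $\alpha$, we show that $O(\eps^{-1}\sqrt{\log k/\alpha})$ calls suffice. All bounds count calls to the base learner, and not running time.
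\end{abstract}

\section{Introduction}

Worst-group fairness, tail risk and robustness to subpopulation shift all require a model to do well under many reweightings of the same data. Gupta, Zhai, Suggala and Ravikumar \cite{GZSR} cast these requirements as one zero-sum game, specified by an uncertainty set $W$. They solve it by boosting: reweight the data, train a base model, and repeat. A user can design a new $W$, or combine old ones, without designing a new algorithm.

But how many models must be trained for a given $W$? The guarantee in \cite{GZSR} is an excess risk of $O(\sqrt{\log n/T})$ after $T$ rounds. This is essentially optimal for the whole simplex. For other sets, regret bounds cannot settle the question, since regret grows like $\sqrt T$ even when $W$ is a line segment, where bisection converges exponentially fast. A related question concerns the small ensembles that sufficed in the experiments of \cite{GZSR}. If $W$ always admits a small ensemble, can one be found by training few models?

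We answer both questions at the level of power-law rates, up to factors polylogarithmic in $n/\eps$. For a base learner that meets a fixed loss level, as in classical boosting, the attainable rates are those of the sequential fat-shattering dimension of $W$ (Corollary~\ref{cor:rate}). No symmetry or smoothness of $W$ is needed. At each single accuracy, the same dimension determines the number of calls up to a square, logarithms and a constant change of scale (Theorem~\ref{thm:main}).

The second question has a sharp threshold at the rate $1/T$ (Theorem~\ref{thm:threshold}). If the best ensembles of $T$ members converge at a power-law rate at least this fast, an algorithm matches that rate. For any slower power, there are sets on which no algorithm that queries weights in $W$ substantially improves on $1/\sqrt T$, even with exact best responses. Group DRO with large overlapping groups lies on the good side of the threshold (Corollary~\ref{cor:gdro}).

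\section{Problem Setup and Background}

There are $n\ge2$ samples, and each hypothesis $h$ has a loss vector $\ell_h\in[0,1]^n$. An ensemble $Q$ is a finitely supported distribution over hypotheses. Its RAI risk is
\[
R_W(Q)=\max_{w\in W}\ \E_{h\sim Q}\ip{w}{\ell_h}.
\]
Passing to the closed convex hull does not change this risk, so we take $W\subseteq\Delta_n$ to be nonempty, compact and convex. Throughout, $\eps\in(0,1]$ and $\Lambda=\ln(2n/\eps)$. The letters $c,C$ denote positive absolute constants that may change between uses.

\subsection{Related Work}

\textbf{Rounds of boosting.} For the simplex, lower bounds on the number of rounds and the ensemble size are due to Freund \cite{Fre}, Klein and Young \cite{KY}, and Gr{\o}nlund, Larsen and Mathiasen \cite{GLM}. The last paper also shrinks ensembles by discrepancy-based halving, a technique we use. Other work restricts the base class \cite{AGHM,CLZ} or studies cost-sensitive guarantees \cite{Bre}. We leave the base class unrestricted and vary $W$.

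\textbf{Convex optimization.} Mirror descent has nearly optimal regret in every geometry \cite{SST}. Srebro and Sridharan \cite{SS} bound oracle complexity from below by the ordinary fat-shattering dimension. Theorem~\ref{thm:threshold} and its proof show for which exponents that dimension also gives an upper bound. The non-dual $\ell_p/\ell_q$ geometries were posed as a problem by Guzm\'an \cite{Guz}. We recall a 2026 treatment of their nonsmooth case by Mart\'inez-Rubio and Guzm\'an, which we have not consulted, and we claim no priority for those cases.

\textbf{Online learning.} The sequential dimension and its covering lemma are due to Rakhlin, Sridharan and Tewari \cite{RST}, following \cite{BPS}. The integral in Theorem~\ref{thm:main}(a) appears in the bound of Daskalakis and Golowich \cite{DG} for proper realizable regression. Applying their theorem to the positive parts of our cuts gives a version of (a) with more logarithms. We give a short direct proof. This integral cannot give exponents $p<1$, and it does not involve ensemble size.

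\textbf{Geometric potentials and discrepancy.} Centers of smoothed convex bodies are used in nested body chasing \cite{BKLLS} and contextual recommendation \cite{Gol}. Our potential is the Wills functional; see Mourtada \cite{Mou}. Up to a logarithm, the case $M=1$ of Proposition~\ref{prop:wills} also follows from the Steiner point method of \cite{BKLLS}. To pass from Euclidean to arbitrary geometry, we combine a regularization lemma with the factorization theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT}.

\section{Rates of RAI Games}

\begin{definition}[Number of Calls]
A base learner of level $\theta$ answers each query $w$ with some $h$ such that $\ip{w}{\ell_h}\le\theta$. Its choice may depend on the history. An algorithm makes adaptive queries in $W$, sees the loss vectors, and outputs an ensemble $Q$ of the returned hypotheses. Let $N(\eps)$ be the least number of calls with which a deterministic algorithm guarantees $R_W(Q)\le\theta+\eps$, for every $\theta$ and every base learner of that level.
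\end{definition}

The level $\theta=1/2-\gamma$ is the weak learning condition of \cite{GZSR}. By the minimax theorem, exact best response in a finite class $H$ is a base learner of level $\min_{Q\in\Delta_H}R_W(Q)$. Upper bounds on $N$ therefore cover both settings.

\begin{definition}[Shattering Dimensions]\label{def:dim}
Let $L=[-1,1]^n$. Consider a complete binary tree whose internal nodes carry pairs $(g,b)\in L\times\R$ and have outgoing edges labeled $\pm1$. A set $K$ shatters it at margin $\eta$ if, for every root-to-leaf path $(g_t,b_t,s_t)_t$, some $x\in K$ has $s_t(\ip{g_t}{x}-b_t)\ge\eta$ for all $t$. The largest depth of such a tree is $\sfat_K(\eta)$. Requiring all nodes at the same depth to carry the same pair defines $\fat_K(\eta)\le\sfat_K(\eta)$. We omit the subscript when the set is clear.
\end{definition}

\begin{theorem}\label{thm:main}
For every $W$ and $\eps$, we have $N(\eps)>\sfat(5\eps)$. Moreover, $N(\eps)$ is at most each of
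\begin{align*}
\text{(a)}\quad&1+\frac{C\Lambda}{\eps}\int_{\eps/32}^1\sfat(\eta)\,d\eta,\\
\text{(b)}\quad&C\Lambda^5\Big(1+\sup_{0<\eta\le\eps}\frac{\eta}{\eps}\,\fat(\eta)\Big),\\
\text{(c)}\quad&C\Lambda^5\big(1+\sfat(\eps/256)\big)^2.
\end{align*}
\end{theorem}

The proof is in Appendices~\ref{app:alg} and~\ref{app:rates}. Bound (a) depends on coarser scales and is sharp when the dimension grows at least like $1/\eta$. Bound (b) depends on finer scales and is sharp when it grows at most like $1/\eta$. Together they cover every exponent.

\begin{corollary}[Optimal Rates]\label{cor:rate}
Let $A,p>0$. In each statement, $\eps$ and $\eta$ range over all of $(0,1]$.
\begin{enumerate}
\item If $N(\eps)\le1+(A/\eps)^p$, then $\sfat(\eta)\le(5A/\eta)^p$.
\item If $\sfat(\eta)\le(A/\eta)^p$, then $N(\eps)\le C\Lambda^5\big(1+(32A/\eps)^p\big)$.
\end{enumerate}
\end{corollary}

\begin{remark}
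The algorithms do not need to know $\theta$. The lower bound in Theorem~\ref{thm:main} holds even for randomized algorithms that know $\theta$ and may query anywhere in $\Delta_n$.
\end{remark}

\section{Small Ensembles}

We now compare the number of models that must be trained with the number that must be kept.

\begin{definition}[Ensemble Size and Best Responses]
An ensemble over a finite class $H$ is $\eps$-optimal if its risk is at most $\min_{Q\in\Delta_H}R_W(Q)+\eps$. Let $\size(\eps)$ be the least $s$ such that every finite $H$ has an $\eps$-optimal ensemble with at most $s$ members. Let $\NBR(\eps)$ be the worst-case number of exact best responses, to queries in $W$, needed to build an $\eps$-optimal ensemble from the responses.
\end{definition}

Thus $\size(\eps)\le\NBR(\eps)\le N(\eps)$.

\begin{theorem}[Existence versus Search]\label{thm:threshold}\leavevmode
\begin{enumerate}
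\item Let $0<p\le1$ and $A>0$. If $\size(\eta)\le1+(A/\eta)^p$ for all $\eta\in(0,1]$, then $N(\eps)\le C\Lambda^5(1+(A/\eps)^p)$ for all $\eps$.
\item Let $1<p<2$. There is $c_p>0$ such that, for arbitrarily small $\eps$, some $W\subseteq\Delta_n$ with $n\le\eps^{-1/c_p}$ satisfies
\[
\size(\eta)\le\Big(\frac{C\sqrt{\ln n}}{\eta}\Big)^{p}\ \text{ for all }\eta\in(0,1],
\qquad\text{but}\qquad
\NBR(\eps)\ge\frac{c_p}{\eps^2\ln^2(1/\eps)}.
\]
All weights in $W$ are at most $2/n$. The lower bound also holds for randomized algorithms with success probability above $1/2$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:ens} for the proof. The sets in the second part encode a tree. Any given collection of hypotheses interacts strongly with few of its nodes, which makes compression possible. An algorithm, however, must discover the relevant branch a few levels at a time.

\section{Algorithms}

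\subsection{Methods}

\textbf{Cutting.} We work in a more general setting. Let $K\subset\R^n$ be compact and convex, and let $L$ be a symmetric convex body with $|\ip gx|\le1$ for all $g\in L$ and $x\in K$. Definition~\ref{def:dim} applies with this $L$.

\begin{definition}[Cutting Game]
In round $t$, a player picks $x_t\in K$ and an adversary picks $g_t\in L$. A point $x\in K$ survives if $\ip{g_s}{x-x_s}\ge\eps$ in every round $s$ so far. Let $\tau(K,\eps)$ be the least number of rounds in which the player can ensure that no point survives.
\end{definition}

To solve an RAI game, play on $K=W$ with $g_t=\ell_{h_t}$. Once no point survives, the minimax theorem gives a probability vector $\lambda$ with $\sum_t\lambda_t\ip{\ell_{h_t}}{w-w_t}<\eps$ for all $w\in W$. This is an accuracy certificate in the sense of \cite{NOR}. The ensemble with weights $\lambda$ has risk at most $\theta+\eps$, so
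\begin{equation}\label{eq:cert}
N(\eps)\le\tau(W,\eps).
\end{equation}

\textbf{Smoothed centroids.} Call a Euclidean norm $|\cdot|$ \emph{admissible} if $|\ip gx|\le|x|$ for all $g\in L$. The Gaussian width of a set $B$ in this norm is $\gw(B)=\E\max_{x\in B}\gamma\cdot x$, where $\gamma$ is standard Gaussian and the product is taken in the same Euclidean structure.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Algorithm 1} (Smoothed centroid method). Set $\sigma=\eps/4$ and $B=K$. While $B\neq\emptyset$:
\begin{enumerate}
\item Query the mean $x_t$ of the density proportional to $\exp(-\dist(z,B)^2/2\sigma^2)$.
\item Receive $g_t$, and replace $B$ by $\{x\in B:\ip{g_t}{x-x_t}\ge\eps\}$.
\end{enumerate}}}

\begin{proposition}\label{prop:wills}
Suppose $K$ is covered by $M$ compact convex sets, each of Gaussian width at most $\omega$ in a common admissible norm. Then Algorithm 1 queries only points of $K$ and stops within $1+10\ln M+40\,\omega/\eps$ rounds.
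\end{proposition}

\begin{corollary}[Group DRO]\label{cor:gdro}
Let $W$ be the convex hull of the uniform distributions on $k$ groups, each containing at least $\alpha n$ samples. The groups may overlap. Then
\[
N(\eps)\le1+\frac{57}{\eps}\sqrt{\frac{\ln k}{\alpha}}.
\]
Conversely, let $T\ge1/\alpha\ge2$ be powers of two. For some $n$, there are $4T$ groups of mass $\alpha$ and a finite class in which every ensemble with at most $T$ members has excess risk at least $1/(8T\sqrt\alpha)$.
\end{corollary}

\subsection{General Geometries}

\begin{theorem}\label{thm:general}
For every pair $(K,L)$ as above, $\tau(K,\eps)$ satisfies bounds (a), (b) and (c) of Theorem~\ref{thm:main}.
\end{theorem}

Taking $g_t$ to be a negative subgradient gives the same bounds for minimizing any convex function over $K$ with subgradients in $L$. For (b), we find a few functionals whose level sets in $K$ have no projections of large volume. We then construct an admissible norm in which these level sets have small width, and run Algorithm 1.

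At this generality, bound (c) cannot be made linear, even with a polylogarithmic change of scale. Some condition across scales, such as a power law, is therefore necessary.

\begin{proposition}\label{prop:nonlinear}
For arbitrarily small $\eps$, there is a pair $(K,L)$ in dimension at most $\eps^{-C}$ such that $\tau(K,\eps)\ge c\,\eps^{-5/3}$, while $\sfat(\eps/\lambda)\le C\lambda^2\eps^{-4/3}\ln^2(1/\eps)$ for all $1\le\lambda\le\eps^{-1/2}$.
\end{proposition}

\section{Conclusion}

For level-based base learners, the sequential dimension of the uncertainty set determines the attainable power-law rates of an RAI game. At rates $1/T$ and faster, these coincide with the rates at which good ensembles exist. At slower rates, finding an ensemble can take polynomially more models than the ensemble contains.

\appendix

\section{Limitations}
\begin{itemize}
\item Our strategies may be computationally expensive. The strategy behind (a) is obtained non-constructively.
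\item For $p>1$, the matching lower bound for every $W$ uses level-based base learners. For exact best responses we prove the separation in Theorem~\ref{thm:threshold}, but not a characterization.
\item In Proposition~\ref{prop:nonlinear}, $L$ is not a cube. We do not know whether (c) can be made linear for RAI games.
\end{itemize}

\section{Background}

We identify a tuple $G=(g_1,\dots,g_j)$ with the map $x\mapsto(\ip{g_i}x)_i\in\R^j$. For a compact convex set $S$, put
\[
v_j(S)=\sup_{G\in L^j}\vol_j(GS)^{1/j}.
\]
This vanishes for $j>n$. Besides textbook inequalities, we use the following results.
\begin{enumerate}
\item[(F1)] (Gr\"unbaum's inequality; see \cite{LV}.) Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$.
\item[(F2)] \cite{McM} For a compact convex set $B$ in Euclidean $d$-space,
\[
Z(B):=(2\pi\sigma^2)^{-d/2}\int e^{-\dist(z,B)^2/2\sigma^2}dz\ \le\ e^{\gw(B)/\sigma}.
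\]
\item[(F3)] \cite{DNTT,BM} If $S$ is a symmetric convex body in a subspace $E\subseteq\R^n$, then some admissible norm on $E$ has $\gw(S)\le C\ln^4(2n)\max_j jv_j(S)$.

To match this with \cite{DNTT}, note that the infimum of these widths is their factorization constant from $L|_E$ to $S^\circ$. They bound it by $O(\ln^{7/2}(2n))$ times the supremum of $\vol_j\{a:\sum_ia_ig_i\in S^\circ\}^{-1/j}$. The set here is $(GS)^\circ$, and $\vol_j((GS)^\circ)^{-1/j}\le Cj\vol_j(GS)^{1/j}$ by \cite{BM}.
\item[(F4)] \cite{MV} For $G\in L^j$ and $0<t<1$, the set $GK$ is covered by $(2/t)^{C\fat(ct)}$ Euclidean balls of radius $t\sqrt j$.
\item[(F5)] \cite{Ban} Given vectors of Euclidean norm at most $1/5$ and a convex body of standard Gaussian measure at least $1/2$, some signed sum of the vectors lies in the body.
\item[(F6)] \cite[Theorem 4.4.5]{Ver} An $m\times b$ matrix of independent uniform signs has operator norm at most $C(\sqrt m+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$.
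\end{enumerate}

\section{Algorithms}\label{app:alg}

\subsection{Proof of Proposition~\ref{prop:wills}}

Let $P$ be the nearest-point map onto the current set $B$, and let $V(z)=|z-Pz|^2/2\sigma^2$. The function $V$ is convex, its gradient is $(z-Pz)/\sigma^2$, and $z\mapsto z-Pz$ is $1$-Lipschitz. Draw $z$ with density proportional to $e^{-V}$. Since $\E\nabla V=0$, the query $x_t=\E z=\E Pz$ lies in $B$.

Put $u(z)=\ip{g_t}{z-Pz}$. By admissibility, $g_t$ is represented by a vector of norm at most $1$. Integration by parts in that direction gives
\[
\E u^2=\sigma^2\,\E[u\,\partial_{g_t}V]=\sigma^2\,\E\,\partial_{g_t}u\le\sigma^2.
\]
By (F1) and Chebyshev's inequality, with probability at least $1/e-1/4$ we have both $\ip{g_t}{z-x_t}\le0$ and $|u(z)|\le2\sigma$. On this event $\ip{g_t}{Pz-x_t}\le2\sigma$. Since $\eps=4\sigma$, every $x$ in the next set $B'$ then has $|x-Pz|\ge2\sigma$. Convexity of $B$ gives
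\[
|z-x|^2\ge|z-Pz|^2+|Pz-x|^2\ge|z-Pz|^2+4\sigma^2.
\]
Hence $Z(B')\le[1-(1/e-1/4)(1-e^{-2})]Z(B)\le0.9\,Z(B)$. Every nonempty set has $Z\ge1$. Also $Z$ is monotone and subadditive over unions, so $Z(K)\le Me^{\omega/\sigma}$ by (F2). The bound follows. \qed

\subsection{Proof of Corollary~\ref{cor:gdro}}

The norm $|x|=\sqrt n\,\|x\|_2$ is admissible, and each of the $k$ group distributions has norm at most $\alpha^{-1/2}$. Thus $\gw(W)\le\sqrt{2\ln k/\alpha}$. Apply Proposition~\ref{prop:wills} and \eqref{eq:cert}.

For the converse, put $r=4T\alpha$. The samples form $1/(2\alpha)$ disjoint copies of $\{\pm1\}^r$, which have $2T$ coordinates in total. Each coordinate defines two groups of mass $\alpha$, namely the two halves of its cube.

For $u\in\{\pm1\}^r$, the odd function $g_u(z)=\operatorname{sign}(u\cdot z)$, with $\operatorname{sign}0=0$, satisfies $\E_z g_u(z)z_a=\kappa u_a$. Here $\kappa=\E|\sum_az_a|/r\ge1/\sqrt{2r}$ by Khintchine's inequality. Convex combinations give such a function for every $u\in[-1,1]^r$. The loss $(1+g_u)/2$ has averages $(1\pm\kappa u_a)/2$ on the two groups of coordinate $a$.

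Let $U$ be a Hadamard matrix of order $2T$ whose all-ones row has been replaced by zeros. Each column defines a hypothesis, cube by cube. The ensemble with weights $\lambda$ has risk $(1+\kappa\|U\lambda\|_\infty)/2$, which equals $1/2$ for uniform $\lambda$. If $\lambda$ has at most $T$ nonzero entries, then $\|U\lambda\|_2^2=2T\|\lambda\|_2^2-1\ge1$. Its excess risk is therefore at least $\kappa/(2\sqrt{2T})\ge1/(8T\sqrt\alpha)$. \qed

\subsection{Two Standard Tools}

\begin{lemma}[Fibers]\label{lem:fiber}
Let $A$ be a linear map of rank at most $r$. Suppose every nonempty fiber $K_y=K\cap A^{-1}(y)$ has $\tau(K_y,\eps/2)\le T_0$. Then $\tau(K,\eps)\le(1+3r\ln(4/\eps))T_0$. In particular,
\begin{equation}\label{eq:apriori}
\sfat(\eps)<\tau(K,\eps)\le1+3n\ln(4/\eps).
\end{equation}
\end{lemma}
\begin{proof}
Let $B$ be the set of points that satisfy all cuts so far at margin $\eps/2$. In each stage, take the centroid $y$ of $AB$ and win the game on $K_y$ at margin $\eps/2$. Afterwards $y\notin AB$. By (F1), the volume of $AB$ in the affine hull of $AK$ has been multiplied by at most $1-1/e$.

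If $x$ survives at margin $\eps$, then $B\supseteq x+(\eps/4)(K-x)$, so $\vol(AB)\ge(\eps/4)^r\vol(AK)$. This bounds the number of stages.

Taking $A$ to be the identity gives the upper bound in \eqref{eq:apriori}. For the lower bound, the adversary follows a shattered tree. At a node $(g,b)$ it answers $sg$, where the sign $s$ satisfies $s(\ip g{x_t}-b)\le0$.
\end{proof}

A \emph{predictor} reads a sequence $g_1,g_2,\ldots\in L$ and outputs a number after each term. It receives no other input.

\begin{lemma}[Sequential Covers \cite{RST}]\label{lem:cover}
For $0<\eta\le1$ and $m\ge1$, there is a family of at most $(5m/\eta)^{\sfat(\eta)}$ predictors with the following property. For every sequence of length at most $m$ and every $x\in K$, some member predicts all the values $\ip{g_i}x$ with error less than $2\eta$.
\end{lemma}
\begin{proof}
Maintain a set $B$, initially $K$. Given $g$, split $B$ according to the index $\lfloor\ip gx/\eta\rfloor$. Two parts whose indices differ by at least $3$ cannot both have dimension $\sfat_B(\eta)$, since their trees could be joined into a deeper one. So all parts of full dimension lie in a window of three consecutive indices.

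A predictor is specified by a list of at most $\sfat(\eta)$ pairs (position, index). At an unlisted position it outputs the center of the window. At a listed position it outputs the center of the listed interval and replaces $B$ by that part. Given $x$, list the positions at which its index falls outside the window. Each one lowers the dimension of $B$, so the list is short enough. There are at most $4/\eta$ possible indices, which gives the count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}(a)}

Let $T=\tau(K,\eps)-1$, and assume $T\ge1$. The adversary can keep a survivor for $T$ rounds. We turn its strategy into a random path that does not depend on the player.

Suppose the adversary can last $t\ge1$ more rounds from a survivor set $B$. For each $x\in K$ it has an answer $g_x$ such that it can last $t-1$ more rounds from $B\cap\{\varphi_x\le0\}$, where $\varphi_x(y)=\eps-\ip{g_x}{y-x}$. Since $\varphi_x(x)=\eps$, the open sets $\{\varphi_x>3\eps/4\}$ cover $K$. Compactness, the minimax theorem and Carath\'eodory's theorem give a distribution $q$ on at most $n+2$ of these affine functions with
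\[
\E_{\varphi\sim q}\,\varphi(y)\ge3\eps/4\qquad\text{for all }y\in K.
\]
Recursing gives a finite tree of depth $T$. Walk down it by drawing from the distribution $q_t$ at the $t$-th node, and let $x^*$ be a survivor at the leaf reached.

Put $\eta_k=2^k\eps/4$ for all $k\ge0$ with $\eta_k<3$. Every $\varphi$ is at most $3$ on $K$, so $\varphi\le\eps/4+\sum_k\eta_k\mathbf 1[\varphi>\eta_k]$ there. Writing $S_k=\sum_tq_t\{\varphi:\varphi(x^*)>\eta_k\}$, we obtain
\begin{equation}\label{eq:levels}
\sum_k\eta_kS_k\ge T\eps/2.
\end{equation}

Fix $k$. Apply Lemma~\ref{lem:cover} at scale $\eta_k/4$, feeding the predictors all the functionals at each visited node. For a given predictor, let $A_t$ be the set of $\varphi$ at the $t$-th node whose predicted value exceeds $\eta_k/2$. This set is determined before the $t$-th draw $\varphi_t$. Since $(1-a)e^a\le1$, the variable
\[
Y=\prod_t e^{q_t(A_t)}\,\mathbf 1[\varphi_t\notin A_t]
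\]
has expectation at most $1$.

On each path, some predictor tracks $x^*$ with error below $\eta_k/2$. For that predictor, $A_t$ contains every $\varphi$ with $\varphi(x^*)>\eta_k$, and it excludes $\varphi_t$ because $\varphi_t(x^*)\le0$. Its $Y$ is therefore at least $e^{S_k}$. Summing over predictors, and using Jensen's inequality and \eqref{eq:apriori}, gives
\[
\E S_k\le\sfat(\eta_k/4)\ln\frac{80T(n+2)}{\eps}\le C\Lambda\sfat(\eta_k/4).
\]
Combine this with \eqref{eq:levels} and the inequality $\sum_k\eta_k\sfat(\eta_k/4)\le8\int_{\eps/32}^1\sfat(\eta)\,d\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:general}(b)}

Let $S=K-K$, and work in its linear span. The width in (F3) depends on projections of every dimension. The next lemma removes the contribution of the low dimensions.

\begin{lemma}[Regularization]\label{lem:reg}
Let $D\ge1$ and $\beta=\sup_{j>D}jv_j(S)$. Some subspace $E$ of codimension at most $D$ satisfies $jv_j(S\cap E)\le\beta$ for all $j\ge1$.
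\end{lemma}
\begin{proof}
Let $E_0$ be the whole space. If $E_{i-1}$ fails the conclusion, choose $G_i\in L^{j_i}$ with $\vol(G_i(S\cap E_{i-1}))>(\beta/j_i)^{j_i}$, and set $E_i=E_{i-1}\cap\ker G_i$.

After any positive number of steps, let $G$ be the concatenation of the $G_i$, and let $J=\sum_ij_i$. By convexity, $S$ contains the Minkowski sum $\sum_i(j_i/J)(S\cap E_{i-1})$. The $i$-th summand is annihilated by $G_1,\dots,G_{i-1}$. Fubini's theorem therefore gives
\[
\vol(GS)\ge\prod_i(j_i/J)^{j_i}\vol\big(G_i(S\cap E_{i-1})\big)>(\beta/J)^J.
\]
This forces $J\le D$, so the process stops at a suitable subspace.
\end{proof}

\textbf{Bounding the volumes.} Put $F=\sup_{\eta\le\eps}(\eta/\eps)\fat(\eta)$ and $D=\lceil(1+F)\Lambda\rceil$. A cover of $GK$ by $M$ balls yields a cover of $GS$ by $M^2$ balls of twice the radius. Hence (F4) gives
\[
v_j(S)\le C\eta\,(2/\eta)^{C\fat(\eta)/j}\qquad(0<\eta\le1).
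\]
(For $\eta$ above an absolute constant, use $v_j(S)\le4$.) For $D<j\le n$, take $\eta=\eps D/j\in[\eps/n,\eps]$. Then $\fat(\eta)/j\le F/D\le1/\Lambda$, so $v_j(S)\le C\eta$. It follows that $\beta\le C\eps D$.

\textbf{Building the norm.} Take $E$ from Lemma~\ref{lem:reg}, with codimension $r\le\min(D,n)$. By (F3), $E$ has an admissible norm $|\cdot|$ in which $\omega:=\gw(S\cap E)\le C\Lambda^4\eps D$. If $r=0$, Proposition~\ref{prop:wills} finishes the proof.

Otherwise, lift an Auerbach basis of the quotient by $E$, whose unit ball is the image of $S$. This gives vectors $e_1,\dots,e_r\in S$ and a decomposition
\[
x=\Pi x+\sum_{i\le r}y_i(x)e_i.
\]
Here $\Pi$ is a linear projection onto $E$, and the linear functionals $y_i$ satisfy $|y_i|\le1$ on $S$. The norm defined by $|x|_*^2=2|\Pi x|^2+8r\sum_iy_i(x)^2$ is admissible, because
\[
|\ip gx|\le|\Pi x|+2\sum_i|y_i(x)|\le|x|_*.
\]

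\textbf{Covering $K$.} Translate $K$ into the span of $S$, which does not change the game. Cover it by $M\le(4r/\eps)^r$ convex pieces, on each of which every $y_i$ varies by at most $\delta=\eps/(3r)$. If $x$ and $x'$ lie in one piece, then $\Pi(x-x')\in(1+r\delta)(S\cap E)$. So each piece has width at most
\[
\sqrt2\,(1+r\delta)\,\omega+\sqrt{8r}\,r\delta\le2\omega+\eps\sqrt r
\]
in $|\cdot|_*$. Proposition~\ref{prop:wills} gives $\tau(K,\eps)\le C\Lambda^4D\le C\Lambda^5(1+F)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}(c)}

Let $S=K-K$, $\delta=\eps/64$ and $D=\sfat_S(\delta)$. We claim that the common kernel $E$ of some set of at most $D$ functionals satisfies
\begin{equation}\label{eq:seqreg}
\eta\,\sfat_{S\cap E}(\eta)\le2D\delta\qquad\text{for all }\eta\ge\delta.
\end{equation}
This is clear if $D=0$. Suppose $D\ge1$ and the claim fails. Then for every such $E$, the set $S\cap E$ shatters a tree of some depth $j\in[1,D]$ at a margin $\eta>2D\delta/j$. After rescaling the thresholds, $(j/2D)(S\cap E)$ shatters that tree at margin $\delta$.

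Start with such a tree for $E=\R^n$, and fix a witness at each leaf. Below every leaf of depth at most $D$, attach such a tree for the common kernel of the functionals on its path. Shift the new thresholds by the values of the new functionals at the sum of the earlier witnesses. Repeat until every leaf has depth greater than $D$.

Each path has length at most $2D$, so its witnesses sum to a point of $S$. This point satisfies all the constraints on the path, since later witnesses are annihilated by earlier functionals. Thus $\sfat_S(\delta)>D$, a contradiction.

Every fiber of $K$ parallel to $E$ lies in a translate of $S\cap E$. By \eqref{eq:seqreg} and part (a), its game at margin $\eps/2$ lasts at most $1+CD\Lambda^2$ rounds. Lemma~\ref{lem:fiber} then gives $\tau(K,\eps)\le C(1+D)^2\Lambda^3$.

It remains to bound $D$ when $D\ge1$. Apply Lemma~\ref{lem:cover} to $K$ at scale $\delta/4$. Differences of two predictors track the points of $S$ with error below $\delta$. Each such difference accounts for at most one path of a tree shattered at margin $\delta$. Hence $2^D\le(20D/\delta)^{2\sfat_K(\delta/4)}$. Also $D\le Cn\Lambda$, by \eqref{eq:apriori} applied to $S/2$. Therefore $D\le C\Lambda\sfat_K(\eps/256)$. \qed

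\subsection{Proof of Proposition~\ref{prop:nonlinear}}

Let $k$ be large, and put $m=k^3$, $P=k^2$ and $\eps=1/(8m)$. Choose unit vectors $u_1,\dots,u_m\in\R^r$ with $r\le Ck^2\ln k$ and $|\ip{u_i}{u_j}|\le1/k$ for $i\ne j$. Normalized random sign vectors have this property.

Define a matrix $A$ from the $m$-ary tree of depth $P$. Its columns are the leaves $J\in[m]^P$. Its rows are the pairs $(\nu,j)$ with $\nu$ an internal node and $j\in[m]$. For $\nu$ at depth $t-1$, set
\[
A_{(\nu,j),J}=\begin{cases}\mathbf 1[J_t=j]&\text{if $J$ lies below $\nu$},\\ \ip{u_j}{u_{J_t}}&\text{otherwise}.\end{cases}
\]
Write $A=A_0+A_1$, where $A_0$ uses the second formula everywhere. Then $A_0$ has rank at most $rP$. The entries of $A_1$ have magnitude at most $1/k$, and they vanish unless $J$ lies below $\nu$.

Each column of $A_1$ has at most $mP$ nonzero entries. So $A$ is a matrix of inner products of $\exp(k^{O(1)})$ vectors of norm $k^{O(1)}$. By the Johnson--Lindenstrauss lemma, some matrix $\tilde A$ of rank $k^{O(1)}$ is within $k^{-6}$ of $A$ in every entry. Take a rank factorization of $\tilde A/2$. Let $K$ be the convex hull of its column vectors, and $L$ the symmetric convex hull of its row vectors.

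\textbf{The game is long.} The adversary keeps a node $\nu$ and a set $I$ of at least two of its children, such that all leaves below $I$ survive. Write the query as a mixture $\mu$ of leaves. If $(A\mu)_{(\nu,j)}\ge1/(2m)$ for some $j\in I$, it answers with the negative of that row and deletes $j$ from $I$. Otherwise it answers with the average of the rows $(\nu,j)$, $j\in I$, whose $A$-value at every leaf below $I$ is $1/|I|\ge1/m$.

In both cases the remaining leaves have margin at least $1/(4m)-k^{-6}\ge\eps$. When one child is left, the adversary descends to it. Hence $\tau(K,\eps)\ge(m-1)P\ge c\,\eps^{-5/3}$.

\textbf{The dimension is small.} Put $\eta=\eps/(2\lambda)$. We cover the vectors $A\mu$ in the sup norm. The vectors $A_0\mu$ need at most $(3/\eta)^{rP}$ balls of radius $\eta$.

Call an internal node heavy if the mass of $\mu$ below it is at least $k\eta$. At all other nodes, $|A_1\mu|\le\eta$. The heavy nodes form a rooted subtree with at most $b=k/\eta$ nodes, and there are at most $(mb+1)^b$ such subtrees. They index at most $mb$ rows, on which $A_1$ has at most $mb$ distinct columns. By Hoeffding's inequality, an average of $C\ln(mb)/(k\eta)^2$ of these columns approximates $A_1\mu$ on those rows within $\eta$.

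Altogether, the vectors $A\mu$ have a cover of radius $2\eta$ and log-cardinality at most $C\lambda^2k^4\ln^2k$. It gives a cover of $K$, in the norm $\max_{g\in L}\ip g\cdot$, of radius $\eta+k^{-6}/2<\eps/\lambda$. In a tree shattered at margin $\eps/\lambda$, witnesses of distinct leaves lie in distinct balls. This proves the bound. \qed

\section{Rates of RAI Games}\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bounds follow from Theorem~\ref{thm:general} and \eqref{eq:cert}. For the lower bound, let $W$ shatter a tree of depth $d$ at margin $5\eps$. Its thresholds lie in $[-1,1]$. Given a query $w$ at a node $(g,b)$, the base learner picks a sign $s$ with $s(\ip gw-b)\le0$. It follows that edge and returns the loss vector
\[
\ell=\tfrac12\mathbf 1+\tfrac s4(g-b\mathbf 1)\in[0,1]^n.
\]
This meets the level $1/2$. After at most $d$ calls, some $w^*\in W$ has $\ip{w^*}\ell\ge1/2+5\eps/4$ for every returned $\ell$. Every available ensemble then has risk above $1/2+\eps$. \qed

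\subsection{Proof of Corollary~\ref{cor:rate}}

The first statement follows from $\sfat(\eta)\le N(\eta/5)-1$. For the second, if $p\ge1$, the integral in (a) is at most $\eps(32A/\eps)^p\ln(32/\eps)$. If $p\le1$, the supremum in (b) is at most $(A/\eps)^p$. \qed

\section{Small Ensembles}\label{app:ens}

\subsection{Proof of Theorem~\ref{thm:threshold}, Part 1}

We show that $\fat(\eta)\le4\size(\eta/9)$. The supremum in Theorem~\ref{thm:main}(b) is then at most $4+36(A/\eps)^p$, which proves the claim.

Let $(g_i,b_i)_{i\le j}$ be shattered at margin $\eta$, and put $a_i=g_i-b_i\mathbf 1$. The convex set $\{(\ip{a_i}w)_i:w\in W\}$ has support function at least $\eta\|\cdot\|_1$, so it contains $[-\eta,\eta]^j$. Put $a_0=-\frac1j\sum_{i\ge1}a_i$, and take the class with loss vectors $\frac12\mathbf 1+\frac14a_i$ for $0\le i\le j$. Its optimal risk is at most $1/2$.

Given an ensemble with at most $j/4$ members, choose $w\in W$ with $\ip{a_i}w=\eta$ for the indices $i\ge1$ that it uses, and $\ip{a_i}w=-\eta$ for the other $i\ge1$. Then $\ip{a_0}w\ge\eta/2$, so the ensemble has risk at least $1/2+\eta/8$. \qed

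\subsection{Proof of Theorem~\ref{thm:threshold}, Part 2}

\textbf{The uncertainty set.} Fix an integer $a\ge\max\{8,\,3p/(2p-2)\}$. For large $d$, put
\[
m=d^a,\qquad n=2m,\qquad B=2\sqrt{\ln m},\qquad b=\lfloor m/(d+1)\rfloor.
\]
On $\R^m$ write $(x,y)=\frac1m\sum_ix_iy_i$. Give each non-root node $\nu$ of the binary tree of depth $d$ a vector $r_\nu\in\{\pm1\}^m$. For a root-to-leaf path $\pi$, put $z_\pi=d^{-1/2}\sum_{\nu\in\pi}r_\nu$. With positive probability, independent uniform signs have the following properties.
\begin{enumerate}
\item[(i)] $|(r_\nu,r_{\nu'})|\le d^{-3}$ for $\nu\ne\nu'$. Each pair fails with probability at most $2e^{-d^2/2}$.
\item[(ii)] For any $b$ nodes and any $g\in[-1,1]^m$, the sum of $(g,r_\nu)^2$ over those nodes is at most $C$. Use (F6) with $t=\sqrt{2m}$, and a union bound over at most $2^m$ sets of nodes.
\item[(iii)] Each $z_\pi$ has at most $d$ entries outside $[-B,B]$. An entry lies outside with probability at most $2m^{-2}$, so a path fails with probability at most $(2/m)^d$.
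\end{enumerate}
Fix such signs. Let $x_\pi$ be $z_\pi/B$ with its entries clipped to $[-1,1]$. By (iii),
\begin{equation}\label{eq:clip}
\tfrac1m\|Bx_\pi-z_\pi\|_1\le d^{3/2}/m.
\end{equation}
Index the samples by $(i,\pm)$ for $i\le m$, and define $w_\pi(i,\pm)=(1\pm x_{\pi,i})/n$. Let $W$ be the convex hull of the $w_\pi$.

\textbf{Small ensembles exist.} For a loss vector $\ell$, let $\bar\ell$ be its mean and put $g_i=(\ell(i,+)-\ell(i,-))/2$. Then $\ip{w_\pi}\ell=\bar\ell+(x_\pi,g)$. Let $u(\ell)$ be the vector of the numbers $(g,r_\nu)$, with all but the $b$ largest in magnitude set to zero. By (ii), $\|u(\ell)\|_2\le C$, and each discarded entry has magnitude at most $C/\sqrt b$. Together with \eqref{eq:clip}, this gives
\begin{equation}\label{eq:split}
\ip{w_\pi}\ell=\bar\ell+\frac1{B\sqrt d}\sum_{\nu\in\pi}u_\nu(\ell)+\xi_\pi(\ell),
\qquad|\xi_\pi(\ell)|\le\rho:=\frac{Cd}{\sqrt m}.
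\end{equation}

Take a uniform ensemble with an even number $M$ of members, allowing repetitions, and pair them as $(\ell_i,\ell_i')$. Let $e_i$ be the standard basis of $\R^{M/2}$, and form the vectors
\[
V_i=\big(\bar\ell_i-\bar\ell_i',\ u(\ell_i)-u(\ell_i'),\ e_i\big).
\]
They have norm at most $C$. By \eqref{eq:split}, $\ip{w_\pi}{\ell_i-\ell_i'}=F_\pi(V_i)+F'_\pi(V_i)$ for two linear functionals. The functional $F_\pi$ acts on the first two blocks and has norm at most $\sqrt2$. The functional $F'_\pi$ acts on the last block and has norm at most $2\rho\sqrt M$.

Restrict the middle block to the at most $Mb$ nodes in the supports of the $V_i$. The intersection of a path with these nodes is determined by its deepest element. So there are at most $Mb+1$ distinct $F_\pi$, while there are at most $2^d$ distinct $F'_\pi$. The set
\[
\big\{V:\ |F_\pi(V)|\le C\sqrt{\ln(Mn)}\ \text{ and }\ |F'_\pi(V)|\le C\rho\sqrt{Md}\ \text{ for all }\pi\big\}
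\]
therefore has Gaussian measure above $1/2$. By (F5), some signed sum of the $V_i$ lies in a constant multiple of it. Keep one member of each pair according to these signs. This halves the ensemble and changes its risk by at most $C\sqrt{\ln(Mn)}/M+C\rho\sqrt{d/M}$.

Approximate an optimal ensemble by a uniform one whose size is a large power of two. Halve it repeatedly, down to a power of two $s\le n$. The errors sum to at most
\[
\frac{C\sqrt{\ln n}}s+\frac{Cd^{3/2}}{\sqrt{ns}}\le C\sqrt{\ln n}\;s^{-1/p}.
\]
The last step uses $d^{3/2}\le n^{1-1/p}$, $s\le n$ and $p<2$. For $s>n$, Carath\'eodory's theorem gives zero error. This proves the bound on $\size$ at every accuracy.

\textbf{They are hard to find.} Put $\gamma=1/(4B\sqrt d)$ and $\eps=\gamma/4$. Draw a uniformly random path $\pi^*=(\nu_1,\dots,\nu_d)$. The class consists of $h_0,\dots,h_d$, with losses
\[
\ell_0\equiv\frac12+\frac\gamma2,\qquad
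\ell_t(i,\pm)=\frac12\pm\frac{r_{\nu_t,i}}4+\frac{\gamma t}{4d}\quad(1\le t\le d).
\]
Write $w\in W$ as a mixture $\mu$ of paths, and let $\mu(\nu)$ be the mass of the paths through $\nu$. By (i) and \eqref{eq:clip},
\begin{equation}\label{eq:value}
\Big|\ip w{\ell_t}-\frac12-\gamma\Big(\mu(\nu_t)+\frac t{4d}\Big)\Big|\le\frac{2\gamma}{d^2}\qquad(1\le t\le d).
\end{equation}
Taking $w=w_{\pi^*}$ shows that an ensemble without $h_0$ has risk at least $1/2+\gamma(1-2d^{-2})$. Such an ensemble is not $\eps$-optimal. On the other hand, suppose $\mu(\nu_t)\le1/(8d)$. For $d>32$, \eqref{eq:value} shows that $h_t$ strictly beats $h_0,h_{t+1},\dots,h_d$ on $w$.

Let $k=\lceil\log_2(16d^2)\rceil$. Simulate the algorithm by answering its $i$-th query with the best response among $h_1,\dots,h_{ik}$, breaking ties by index. In this simulation, the $i$-th query $\mu_i$ depends only on the algorithm's coins and on $\nu_1,\dots,\nu_{(i-1)k}$. Hence $\E\,\mu_i(\nu_{ik})\le2^{-k}$, and Markov's inequality gives
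\[
\Pr\big[\mu_i(\nu_{ik})>1/(8d)\big]\le1/(2d).
\]
With probability at least $1/2$, all of the first $\lfloor d/k\rfloor$ answers are therefore true best responses. In that case the real run agrees with the simulation and never sees $h_0$.

So some path defeats the algorithm with probability at least $1/2$, unless it makes more than $\lfloor d/k\rfloor$ calls. Since $\eps^{-2}=1024\,a\,d\ln d$, this number is at least $c_p/(\eps^2\ln^2(1/\eps))$, and $n=2d^a\le\eps^{-2a}$. \qed

\end{document}
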